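\documentclass[12pt]{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Cryptographic Compression with a Finite Key:\\ Perfect Secrecy for Each Window of a Markov Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to an additive constant, how much key is needed to encrypt a stream so that each window of $k$ consecutive letters is exactly independent of the entire ciphertext. The source is a known finite Markov chain which is stationary, irreducible and aperiodic. For the first $n\ge k$ letters, the least expected key length is the expected surprisal of the least likely window among them, with an error that depends on neither $n$ nor $k$. In particular, a key of finite expected length suffices for an infinite stream. A single one-pass cipher attains the bound for every $n$, and its output is exactly a sequence of fair coin tosses. It also compresses to the entropy rate $h$ if its delay grows faster than the logarithm of the elapsed time. This cipher is not computationally efficient. For $k\ge2$, we show that a key of bounded length suffices if and only if the transition probabilities are rational. In that case we give a polynomial-time cipher with rate $h+\varepsilon$ and a key of $O(k+\varepsilon^{-2}\log(1/\varepsilon))$ bits.
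\end{abstract}

\section{Introduction}

A good compressor and a good cipher both produce something that resembles coin tossing, so one may hope that the first job pays for most of the second. The ENCORE protocol of Cooper and Fickes \cite{CF} is built on this hope. It reads a Markov source once, perturbs the letters toward a dyadic distribution, Huffman codes them, and encrypts only a sparse record of the perturbations. A stream can look random without being secret, however: anyone who has the Huffman table can read the letters that were not perturbed. On the other hand, Shannon \cite{Shannon} proved that making the whole plaintext independent of the ciphertext takes as much key as the plaintext has entropy. Here we show that the cost stops growing with the stream if perfect secrecy is required of each passage separately, and we find that cost.

We ask that each window of $k$ consecutive letters be exactly independent of the entire infinite ciphertext, including the lengths of its packets. Let $X$ be a stationary, irreducible, aperiodic finite Markov chain, and write $p(u)$ for the probability of a word $u$. We prove that the least expected number of key bits needed for the first $n\ge k$ letters is
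\begin{equation}\label{eq:answer}
\E\Big[\max_{0\le t\le n-k}\ \log\frac1{p(X_{t+1}\cdots X_{t+k})}\Big]+O(1),
\end{equation}
where the error is bounded in terms of the chain alone (Theorems \ref{Thm:Main} and \ref{Thm:Lower}). At $n=k$ the main term is Shannon's entropy. As $n\to\infty$ it increases to a finite limit, the surprisal of the least likely window. For example, $k$ tosses of a coin with heads probability $0.01$ have entropy about $0.08k$, but hiding every such window of an infinite stream costs about $6.64k$ bits of key in total. More generally, a key of $B+O(1)$ bits on average hides every word of probability at least $2^{-B}$, at every position.

The same cipher works in one pass and emits exactly uniform bits. If its block lengths grow faster than the logarithm of time, it compresses to the entropy rate and uses a vanishing number of private coins per letter. It needs exact knowledge of the source, and its running time is at least exponential in the key length. The guarantee is against an adversary who sees only ciphertext.

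For uniformly distributed letters, a key repeated with period $k$ already hides each window, and linear codes give exact guarantees for scattered positions \cite{MM,Calmon}. This fails for other sources, whose statistics can expose a repeated key. Compressing first does not settle the matter, because the location of a window in the compressed stream then depends on the plaintext. The closest work we know for general sources is that of Rassouli, Rosas and G\"und\"uz \cite{RRG} on disclosures that are independent of each single letter. Their linear programming argument treats a block of $n$ letters given in advance, and leaves $O(\log n)$ bits to be kept secret. Entropic security \cite{RW,DS,LE}, which Ryabko combined with compression \cite{Ryabko}, offers an incomparable guarantee: it hides every function of the message, but only approximately, and its key grows as the leakage tends to zero. Perfect secrecy of a whole message or stream is studied in \cite{Ho,KM}, and our practice of charging for the key actually consumed follows \cite{Ho}. We know of no earlier form of \eqref{eq:answer}.

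Section \ref{Sec:Algorithm} describes the cipher. As in Shannon's ideal systems and in honey encryption \cite{JR}, wrong keys decrypt to plausible decoys. We move the decoys so that each key follows the law of the source while, taken together, they show each protected word in exactly its correct proportion. (Moving copies of a chain together to balance their empirical distribution approximately is a known simulation technique \cite{LLT}.) Exactness comes from passing rounding errors down a sequence of ever rarer classes of keys. We prove secrecy in Section \ref{Sec:Security}, compression in Section \ref{Sec:Compression}, and lower bounds in Section \ref{Sec:Limits}. Section \ref{Sec:Interleaving} returns to the two-stream design of ENCORE and gives a polynomial-time cipher, with a longer key, for rational transition probabilities. Section \ref{Sec:Questions} lists some problems that remain.

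\section{The Decoy Algorithm}\label{Sec:Algorithm}

Throughout, $X=(X_t)_{t\ge1}$ is a stationary, irreducible, aperiodic Markov chain on a set $\Omega$ of $m\ge2$ letters, with transition matrix $P$, stationary distribution $\sigma$ and entropy rate $h$. Logarithms have base $2$. The letter $c$ denotes positive constants that depend only on the chain and may change from line to line. We write $X_i^j=X_i\cdots X_j$. A \emph{word} is a string $u$, possibly empty, with $p(u):=\Pr[X_1^{|u|}=u]>0$. Its \emph{surprisal} is $\imath(u)=-\log p(u)$, and we put $p(v|u)=p(uv)/p(u)$. Subwords are always contiguous.

There are constants $0<\gamma,\theta<1$ and $\Gamma\ge1$ such that
\begin{align}
p(v)&\ge\gamma\,p(u) &&\text{if the word $v$ is $u$ with a letter added at either end,}\label{eq:gamma}\\
p(v)&\le\Gamma\theta^{|v|-|u|}p(u) &&\text{if $u$ is a subword of $v$,}\label{eq:decay}\\
\|zP^j\|_1&\le\Gamma\theta^j\|z\|_1 &&\text{if the entries of the row vector $z$ sum to zero.}\label{eq:mix}
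\end{align}
The first holds because $\Omega$ is finite. The second holds because every path of $m$ steps contains a cycle, and no cycle has probability one, either for the chain or for its reversal. The third is geometric mixing.

\begin{definition}
A \emph{dictionary} $\F$ is a nonempty finite set of words closed under taking subwords. The dictionary of all words of length at most $k$ is denoted $\W_k$. For a word $x$, let $M(x)$ be the largest surprisal of a subword of $x$ that lies in $\F$. Put $M_n=M(X_1^n)$ and $M_\infty=\max_{u\in\F}\imath(u)$.
\end{definition}

Almost surely every word occurs in $X$, so $M_n$ increases to $M_\infty$.

\begin{definition}
A \emph{cipher} has a key $K$, which is an infinite sequence of fair bits independent of $X$, and a schedule $0=t_0<t_1<\cdots$ with block lengths $L_i=t_i-t_{i-1}$. After reading $X_1^{t_i}$, the encoder uses the key and private coins to emit a binary string $C_i$, called a packet. The ciphertext is $C=(C_1,C_2,\dots)$. For each $n$ there must be a decoder which, given $C$, reads the key in order, stops almost surely after some number $T_n$ of bits, and outputs $X_1^n$ without error.

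The cipher is \emph{prompt} if this decoder needs only $C_1,\dots,C_i$ when $n\le t_i$, and the possible values of $C_i$, given the earlier packets, form a prefix-free set. The cipher \emph{hides} $\F$ if
\[
\Pr\big[X_{t+1}^{t+|u|}=u\ \big|\ C\big]=p(u)\quad\text{almost surely, for all $u\in\F$ and $t\ge0$.}
\]
\end{definition}

Thus a cipher hides $\W_k$ precisely when each window of length $k$ is independent of $C$.

The algorithm uses the following form of dependent rounding, in the manner of Beck and Fiala \cite{BF} and Deville and Till\'e \cite{DT}. A family of sets is \emph{laminar} if any two of its members are nested or disjoint.

\begin{lemma}\label{Lem:Round}
Suppose each of finitely many items $i$ has a weight $w_i>0$ and a distribution $q_i$ on $\Omega$. Let $\mathcal L$ be a laminar family of nonempty sets of items. There are random letters $a_i$, with marginal laws $q_i$, which always satisfy
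\[
\Big|\sum_{i\in S}w_i\big(\mathbf 1[a_i=a]-q_i(a)\big)\Big|\le m\max_{i\in S}w_i\qquad(S\in\mathcal L,\ a\in\Omega).
\]
\end{lemma}
\begin{proof}
Process the sets in order of increasing size. At $S$, consider all arrays of distributions $(q_i')_{i\in S}$ which vanish wherever the current array vanishes and have the same weighted sum $\sum_{i\in S}w_iq_i'$. They form a polytope. Replace the current array by a random vertex whose mean is the current array.

Apart from the forced zeros, the polytope is defined by nonnegativity and $|S|+m$ equations. A vertex therefore has at most $|S|+m$ nonzero entries, so at most $m$ of its rows are not point masses. Point masses never change again. The sets processed before $S$ lie inside $S$ or are disjoint from it, so immediately after $S$ is processed its weighted sum still has the original value. From then on, at most $m$ rows in $S$ change. Finish by sampling each $a_i$ from its current row. Every operation preserves the mean of every row.
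\end{proof}

Fix a dictionary $\F$ containing all single letters, and put $\delta=\gamma^2(1-\theta)/(24m^2\Gamma)$. A \emph{budget} is a bounded function $b$ from words to nonnegative integers which does not decrease when a letter is appended, and which satisfies
\begin{equation}\label{eq:budget}
\sum_{v\text{ a prefix of }u}\frac{\bar w(v)}{p(v)}\le\delta\quad(u\in\F),\qquad\text{where }\ \bar w(v)=\max\{2^{-b(x)}:x\text{ ends in }v\}.
\end{equation}
The prefixes include the empty word and $u$ itself. Up to a small excess, $b(x)$ will be the amount of key spent on the plaintext $x$. We choose budgets in Section \ref{Sec:Compression}.

\paragraph{The decoys.}
A \emph{decoy} at time $t$ is a triple $(x,r,s)$. Its \emph{past} $x$ is a word of length $t$, its \emph{address} $r$ is a string of $b(x)$ bits, and its \emph{share} $s$ lies in $(0,1]$. Its \emph{weight} is $s2^{-b(x)}$. A \emph{state} consists of a finite population of decoys for each $g=1,2,\dots$. At time $0$, each population has one decoy of share $1$ for each address of length $b(\emptyset)$.

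The \emph{context} of a word $x$ is its longest suffix $u$ in $\F$. Note that $p(a|x)=p(a|u)$ for every letter $a$. For $u\in\F$, let $W_g(u)$ be the total weight in population $g$ of the decoys whose past ends in $u$, and let $W_g^\circ(u)$ be the total weight of those whose past has context $u$. These two kinds of sets together form a laminar family.

To \emph{round} population $g$ with a kernel $q$, apply Lemma \ref{Lem:Round} to this family, giving a decoy with context $u$ the distribution $q(\cdot|u)$, and append the chosen letter to each past. Let $e_g(u,a)$ and $e_g^\circ(u,a)$ be the signed sums in the lemma for the two sets associated with $u$. Then
\begin{equation}\label{eq:error}
|e_g(u,a)|,\ |e_g^\circ(u,a)|\le m\,\bar w(u),
\end{equation}
and each of the two errors sums to zero over $a$. Put $e_0=e_0^\circ=0$.

One step, from time $t$ to time $t+1$, is as follows.
\begin{enumerate}
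\item For $g=1,\dots,t$ in turn, round population $g$ with the kernel
\[
q_g(a|u)=p(a|u)-\frac{2e^\circ_{g-1}(u,a)}{W_g^\circ(u)}.
\]
\item The populations $g\ge t+2$ are identical. Round one of them with the kernel $p$, and copy the result to the others. Call its errors $e_*$ and $e_*^\circ$.
\item In population $t+1$, split each decoy $(x,r,s)$ with context $u$ into the decoys $(xa,r,s\,q_{t+1}(a|u))$, one for each $a$ with $p(a|u)>0$, where
\[
q_{t+1}(a|u)=p(a|u)-\frac{2e_t^\circ(u,a)+e_*^\circ(u,a)}{W_{t+1}^\circ(u)}.
\]
\item Replace each resulting triple $(xa,r,s)$ by all triples $(xa,r',s)$ in which $r'$ extends $r$ to length $b(xa)$.
\end{enumerate}
Lemma \ref{Lem:Stable} below shows that the kernels are well defined.

For an infinite bit string $R$, let $\mu_t^{g,R}(x)$ be the share of the decoy in population $g$ whose past is $x$ and whose address is a prefix of $R$, or zero if there is none. The construction has three immediate properties.
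\begin{enumerate}
\item[(P1)] $\mu_t^{g,R}$ is a probability distribution, and is the marginal of $\mu_{t+1}^{g,R}$ on the first $t$ letters.
\item[(P2)] If $g>t$, it is a point mass. Otherwise, the words in its support have distinct $g$-th letters.
\item[(P3)] $\mu_t^{g,R}(x)$ depends only on the first $b(x)$ bits of $R$.
\end{enumerate}

\paragraph{The packets.}
Let $G$ be the position of the first $1$ in the key, so that $\Pr[G=g]=2^{-g}$. The next $\lambda=\lceil\log m\rceil$ bits are the \emph{pad}, and the rest of the key is $R$. We identify letters with distinct strings of $\lambda$ bits.

The first $i-1$ packets will publicly determine a state $\Pi$ at time $t_{i-1}$. Finitely many states are reachable from $\Pi$ in $L_i$ steps. Call a distribution $Q$ on them \emph{unbiased} if
\begin{equation}\label{eq:unbiased}
\E_Q\,\mu_{t_i}^{g,R}(xv)=\mu_{t_{i-1}}^{g,R}(x)\,p(v|x)\qquad\text{for all }g,R,x,v.
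\end{equation}
For each $\Pi$, fix an unbiased $Q$ in advance. By the theorem of Knuth and Yao \cite{KY}, a countable distribution $Q$ of finite entropy can be sampled exactly with at most $H(Q)+2$ fair bits on average. In other words, there is a prefix-free set of strings $y$, each labelled by a state, such that the numbers $2^{-|y|}$ with a given label sum to the $Q$-probability of that label, and $\sum_y|y|2^{-|y|}\le H(Q)+2$. (Using these strings as codewords is homophonic substitution \cite{JKM}.)

With plaintext $x$ so far and next block $v$, the encoder picks the string $Y_i=y$ with probability
\begin{equation}\label{eq:encoder}
2^{-|y|}\,\frac{\mu_{t_i}^{G,R}(xv)}{\mu_{t_{i-1}}^{G,R}(x)\,p(v|x)},
\end{equation}
where the numerator is computed in the state that labels $y$. These probabilities sum to one by \eqref{eq:unbiased}, and the rule keeps the share of the true plaintext positive. The packet $C_i$ is $Y_i$ followed by $\lambda$ further bits. These are $X_G$ added bitwise to the pad if $t_{i-1}<G\le t_i$, and fresh fair bits otherwise.

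To recover $X_1^n$ with $n\le t_i$, the decoder finds the state at time $t_i$ from the packets, and the state at time $n$ from (P1). It reads $G$ and the pad, and so learns $X_G$ if $G\le n$. It then reads $R$ until it has seen the address of a decoy in population $G$ which, if $G\le n$, has this $G$-th letter. By (P2), the past of that decoy is $X_1^n$. The cipher is therefore prompt, and
\begin{equation}\label{eq:T}
T_n=G+\lambda+b(X_1^n).
\end{equation}
By (P3), the encoder needs only the first $T_{t_i}$ key bits to form the first $i$ packets.

\section{Security of the Decoy Algorithm}\label{Sec:Security}

A population can absorb the errors of its predecessor only if it has enough weight in every context. We first show that this remains true forever. A context is \emph{possible} at time $t$ if it is the context of some word of length $t$.

\begin{lemma}\label{Lem:Stable}
In every reachable state at time $t$, the following hold.
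\begin{enumerate}
\item[(i)] $|W_g(u)-p(u)|\le\gamma p(u)/4$ for all $g$ and all $u\in\F$ with $|u|\le t$.
\item[(ii)] $\sum_g2^{-g}W_g(u)=p(u)$ for all $u\in\F$ with $|u|\le t$.
\item[(iii)] For every possible context $u$ we have $W_g^\circ(u)>0$. Each kernel $q_g(\cdot|u)$ used in the next step is a probability distribution with the same support as $p(\cdot|u)$, and its nonzero values are at least $\gamma/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $t$, assuming (iii) at all earlier times. Consider an earlier step, from time $n$ to time $n+1$, and mark the new weights with a prime. A past ends in $u\in\F$ exactly when its context ends in $u$. Summing the definition of $q_g$ over those contexts gives
\begin{equation}\label{eq:update}
W_g'(ua)=\sum_{i:\ x_i\text{ ends in }u}w_i\,p(a|x_i)+d_g(u,a).
\end{equation}
Here $i$ runs over the decoys of population $g$, with pasts $x_i$ and weights $w_i$, and
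\[
d_g=\begin{cases}e_g-2e_{g-1}&\text{if }g\le n,\\ -2e_n-e_*&\text{if }g=n+1,\\ e_*&\text{if }g\ge n+2.\end{cases}
\]
By \eqref{eq:error}, $|d_g(u,a)|\le3m\bar w(u)$. Also $\sum_ad_g(u,a)=0$, and the weighted sum over $g$ telescopes:
\begin{equation}\label{eq:telescope}
\sum_g2^{-g}d_g=2^{-n}e_n+2^{-n-1}(-2e_n-e_*)+2^{-n-1}e_*=0.
\end{equation}

Each population has total weight one, which settles (i) and (ii) for the empty word. For single letters, let $z_g$ be the row vector with entries $W_g(a)-\sigma(a)$. Equation \eqref{eq:update} with $u=\emptyset$ says that $z_g'=z_gP+d_g(\emptyset,\cdot)$, where we take $z_g=0$ at time $0$. By \eqref{eq:telescope}, $\sum_g2^{-g}z_g=0$ at every time. Since $\bar w(\emptyset)\le\delta$, inequality \eqref{eq:mix} gives
\[
\|z_g\|_1\le\frac{3m^2\Gamma\delta}{1-\theta}=\frac{\gamma^2}8 .
\]
As $\sigma(a)\ge\gamma$, the ratio $W_g(a)/\sigma(a)$ is within $\gamma/8$ of $1$.

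For nonempty $u\in\F$ and a word $ua$, equation \eqref{eq:update} becomes
\[
\frac{W_g'(ua)}{p(ua)}=\frac{W_g(u)}{p(u)}+\frac{d_g(u,a)}{p(ua)},\qquad \frac{|d_g(u,a)|}{p(ua)}\le\frac{3m}\gamma\cdot\frac{\bar w(u)}{p(u)}.
\]
Apply this to the successive prefixes of a word of $\F$ ending at time $t$. By \eqref{eq:budget}, the absolute values of the increments total at most $3m\delta/\gamma\le\gamma/8$, which proves (i). By \eqref{eq:telescope}, the increments vanish when averaged over $g$, which proves (ii).

For (iii), let $u$ be a possible context, and let $p^\circ(u)$ be the probability that $X_1^t$ has context $u$. If $|u|=t$, then $p^\circ(u)=p(u)$. Otherwise some word $au$ lies outside $\F$, and every word ending in $au$ has context $u$. In both cases $p^\circ(u)\ge\gamma p(u)$. Now
\[
W_g^\circ(u)=W_g(u)-\sum_{a:\ au\in\F,\ |au|\le t}W_g(au),
\]
and the same identity relates $p^\circ$ to $p$. By (i), $W_g^\circ(u)$ differs from $p^\circ(u)$ by at most $\gamma p(u)/2$, so $W_g^\circ(u)\ge\gamma p(u)/2$.

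We can now check the kernels in the order in which they are used. Each correction to $p(\cdot|u)$ sums to zero. It vanishes where $p(a|u)=0$, because the earlier kernels do. Its entries have absolute value at most
\[
\frac{3m\bar w(u)}{\gamma p(u)/2}\le\frac{6m\delta}\gamma\le\frac\gamma2 .
\]
The nonzero values of $p(\cdot|u)$ are at least $\gamma$, so (iii) follows.
\end{proof}

\begin{lemma}\label{Lem:Unbiased}
The law of the state obtained by running $L_i$ steps from a reachable state at time $t_{i-1}$ is unbiased.
\end{lemma}
\begin{proof}
Condition on the state at time $t$, which fixes the weights $W_g^\circ(u)$. Every rounding error has mean zero, so every kernel has mean $p$. Given its kernel $q$, both rounding and splitting pass an expected fraction $q(a|u)$ of a decoy's share to the past $xa$. Hence $\E\,\mu_{t+1}^{g,R}(xa)=\mu_t^{g,R}(x)p(a|x)$. Iterating gives \eqref{eq:unbiased}.
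\end{proof}

\begin{prop}\label{Prop:Secure}
For any choice of the unbiased distributions, the decoy algorithm hides $\F$, and the concatenation of its packets is a sequence of independent fair bits.
\end{prop}
\begin{proof}
Given the key, the plaintext $x$ so far and the earlier packets, the next block has law $p(\cdot|x)$. Multiplying by \eqref{eq:encoder} and using induction on $i$, we get
\[
\Pr[X_1^{t_i}=x,\ Y_1=y_1,\dots,Y_i=y_i\mid G,R]=2^{-|y_1|-\dots-|y_i|}\,\mu_{t_i}^{G,R}(x).
\]
The pad is used only once. The final $\lambda$ bits of the packets are therefore jointly uniform, and independent of $X$, $G$, $R$ and the strings $Y_j$. Average over $G$ and $R$, and let $\bar\mu$ be the resulting average of $\mu_{t_i}^{G,R}$. Then
\[
\Pr[X_1^{t_i}=x,\ C_1=c_1,\dots,C_i=c_i]=2^{-|c_1|-\dots-|c_i|}\,\bar\mu(x).
\]
Summing over $x$ shows that each possible sequence of packets has probability $2^{-\text{length}}$. Each packet is nonempty and ranges over a prefix-free set with Kraft sum one. So the packets have the same law as those obtained by parsing a sequence of fair bits.

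The formula also shows that $\bar\mu$ is the conditional law of $X_1^{t_i}$ given the first $i$ packets. By (P1), the $\bar\mu$-probability that $u\in\F$ ends at a position $t$, with $|u|\le t\le t_i$, is $\sum_g2^{-g}W_g(u)$ evaluated at time $t$. By Lemma \ref{Lem:Stable}(ii), this equals $p(u)$. The event is thus independent of $(C_1,\dots,C_i)$ for all large $i$, and hence of $C$.
\end{proof}

\section{Compressing the Stream}\label{Sec:Compression}

The distribution of Lemma \ref{Lem:Unbiased} describes the moves of all the decoys, so its entropy may far exceed that of one plaintext. We replace it by one of much smaller entropy. We need the standard estimate that, for every word $x$ and all $s\ge0$,
\begin{equation}\label{eq:azuma}
\sum_{|v|=L,\ -\log p(v|x)>Lh+s}p(v|x)\le c\,e^{-s^2/(cL)}.
\end{equation}
To see this, use \eqref{eq:mix} to solve $\psi(a)-(P\psi)(a)=H(P(a,\cdot))-h$. The variables $-\log P(X_t,X_{t+1})-h+\psi(X_{t+1})-\psi(X_t)$ are then bounded martingale differences, and Azuma's inequality applies.

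\begin{lemma}\label{Lem:Thin}
Let $b_{\max}=\max b$ and $J=m(t_i+1)2^{b_{\max}}$. From every reachable state at time $t_{i-1}$ there is an unbiased $Q$ with
\[
H(Q)\le L_ih+c\sqrt{L_i\log J}+c\log J .
\]
\end{lemma}
\begin{proof}
Write $L=L_i$. The populations $g>t_i$ remain identical throughout the block, and only $b_{\max}$ bits of $R$ matter. By (P1) and (P2), it is enough to check \eqref{eq:unbiased} for at most $J$ triples $j=(g,R,x)$, each with $\mu_{t_{i-1}}^{g,R}(x)>0$. For such a triple and $|v|=L$, put
\[
f_{j,v}=\mu_{t_i}^{g,R}(xv)\big/\mu_{t_{i-1}}^{g,R}(x).
\]
This is a function of the new state, and being unbiased means that $\E f_{j,v}=p(v|x)$.

Start with the law from Lemma \ref{Lem:Unbiased}. A share changes at most once, so each nonzero $f_{j,v}$ is at least $\gamma/2$. Markov's inequality gives $\Pr[f_{j,v}>0]\le2p(v|x)/\gamma$. Define the \emph{level} of the new state by
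\[
\Lambda=\big\lceil\max\{-\log p(v|x):f_{j,v}>0\}\big\rceil .
\]
A union bound and \eqref{eq:azuma} give $\Pr[\Lambda>Lh+1+s]\le cJe^{-s^2/(cL)}$. Integrating the minimum of this bound and $1$ yields $\E\Lambda\le Lh+c\sqrt{L\log J}$. By \eqref{eq:gamma}, $\Lambda$ takes at most $cL$ values, so $H(\Lambda)\le c\log J$.

For each $j$, at most $2^\ell$ words $v$ satisfy $p(v|x)\ge2^{-\ell}$. On the event $\Lambda=\ell$, the vector $f$ therefore lies in a fixed space of dimension at most $J2^\ell$. By Carath\'eodory's theorem, its conditional mean is a convex combination of its values at no more than $J2^\ell+1$ states of level $\ell$. Replace the conditional law at each level by such a combination. The resulting law $Q$ is unbiased and is supported on reachable states, and
\[
H(Q)\le H(\Lambda)+\E\Lambda+\log J+1.\qedhere
\]
\end{proof}

We can now prove the main result. Recall that $\Pr[G=g]=2^{-g}$, so $\E G=2$.

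\begin{theorem}\label{Thm:Main}
Let $X$ be a stationary, irreducible, aperiodic finite Markov chain on at least two letters. There is a constant $c$, depending only on the chain, for which the following holds. Choose a dictionary $\F$, a schedule $(t_i)$, and one of these bounds:
\begin{enumerate}
\item[(a)] $T_n\le M_\infty+c+G$ for all $n$;
\item[(b)] $T_n\le M_n+2\log(1+M_n)+c+G$ for all $n$;
\item[(c)] in the case $\F=\W_k$, $T_n\le M_n+c+G$ for all $n\ge k$.
\end{enumerate}
Then there is a prompt cipher which hides $\F$, satisfies the chosen bound, and whose concatenated packets are independent fair bits. Moreover,
\[
\E|C_i|\le L_ih+\Delta_i,\qquad\text{where }\ \Delta_i=c\sqrt{L_i\beta_i}+c\beta_i,\quad\beta_i=1+M_\infty+\log t_i,
\]
and forming $C_i$ takes at most $\Delta_i+2$ private coins on average. In particular, if $L_i/\log t_i\to\infty$, then the expected number of ciphertext bits per letter tends to $h$, and the expected number of private coins per letter tends to $0$.
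\end{theorem}
\begin{proof}
Adding all single letters to $\F$ raises $M$ by at most $\log(1/\gamma)$, so we may assume they are present. By \eqref{eq:T}, each key bound follows from a suitable budget. Let $c_0$ be a large integer depending only on the chain.

For (a), take $b=c_0+\lceil M_\infty\rceil$. If $v$ is a prefix of $u\in\F$, then \eqref{eq:decay} gives
\[
\bar w(v)/p(v)\le2^{-c_0}p(u)/p(v)\le2^{-c_0}\Gamma\theta^{|u|-|v|}.
\]

For (b), take $b(x)=c_0+\lceil M(x)+2\log(1+M(x))\rceil$. If $x$ ends in $v\in\F$, then $M(x)\ge\imath(v)$. Hence $\bar w(v)/p(v)\le2^{-c_0}(1+\imath(v))^{-2}$. Here $\imath(v)\ge\max\{0,|v|\log(1/\theta)-\log\Gamma\}$ by \eqref{eq:decay}.

For (c), take $b(x)=c_0+\lceil M(x)\rceil$ when $|x|\ge k$. When $|x|<k$, let $b(x)$ be the least value of $b$ on the words of length $k$ that begin with $x$. If $x$ ends in $v\in\W_k$, then in either case $2^{-b(x)}\le2^{-c_0}p(v')$ for some word $v'$ of length $k$ containing $v$. Hence $\bar w(v)/p(v)\le2^{-c_0}\Gamma\theta^{k-|v|}$.

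In each case $b$ is nondecreasing, $b_{\max}\le c_0+c(1+M_\infty)$, and the sum in \eqref{eq:budget} is at most $c2^{-c_0}$. This is at most $\delta$ when $c_0$ is large. Run the decoy algorithm with the distributions of Lemma \ref{Lem:Thin}. Proposition \ref{Prop:Secure} gives secrecy and uniformity. Its proof also shows that $Y_i=y$ has conditional probability $2^{-|y|}$ given the earlier packets. The conditional mean of $|C_i|$ is therefore at most $H(Q)+2+\lambda$. Since $\log J\le c\beta_i$, the length bound follows.

Given $K$ and the earlier packets, $C_i$ has entropy at most $\E|C_i|$ and determines the new block, which has conditional entropy at least $L_ih$. Thus $\E|C_i|\ge L_ih$, and
\[
H(C_i\mid K,C_1,\dots,C_{i-1},X_1^{t_i})\le\E|C_i|-L_ih\le\Delta_i.
\]
Sampling $C_i$ by the method of Knuth and Yao gives the bound on private coins. Finally, $L_i/\log t_i\to\infty$ implies $\Delta_i/L_i\to0$.
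\end{proof}

\section{Limits of Window Secrecy}\label{Sec:Limits}

The next bound applies to every cipher, however slow and however long its ciphertext.

\begin{theorem}\label{Thm:Lower}
If a cipher hides $\F$, then $\E\,2^{M_n-T_n}\le1$ for every $n$. Consequently,
\[
\E T_n\ge\E M_n\qquad\text{and}\qquad\Pr[T_n\le M_n-s]\le2^{-s}\quad(s\ge0).
\]
Moreover, $H(X_1^n\mid C)\ge\E M_n$.
\end{theorem}
\begin{proof}
The event $X_1^n=x$ implies the occurrence, at a particular position, of a protected word of surprisal $M(x)$. Hence, almost surely,
\[
\Pr[X_1^n=x\mid C]\le2^{-M(x)}.
\]
This gives the entropy bound. Now fix $C$. The key prefixes $\kappa$ at which the decoder stops form a prefix-free set, and each determines an output $x_\kappa$. The conditional probability of stopping at $\kappa$ is at most $2^{-M(x_\kappa)}$. By Kraft's inequality, $\E[2^{M_n-T_n}\mid C]\le\sum_\kappa2^{-|\kappa|}\le1$. The two consequences follow from the inequalities of Jensen and Markov.
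\end{proof}

\begin{cor}
For all $n\ge k\ge1$, the infimum of $\E T_n$ over ciphers that hide $\W_k$ lies between $\E M_n$ and $\E M_n+c$. For every dictionary $\F$, the infimum of $\sup_n\E T_n$ over ciphers that hide $\F$ lies between $M_\infty$ and $M_\infty+c$.
\end{cor}

The entropy bound in Theorem \ref{Thm:Lower} uses only the joint law of $X$ and $C$. So nothing is gained by using a key with another distribution, or a secret reconstruction stream as in ENCORE.

We next examine three features of Theorem \ref{Thm:Main}. First, the unbounded term $G$ cannot always be replaced by a constant, even one that depends on $\F$.

\begin{prop}\label{Prop:Rational}
If a cipher hides $\F$ and $\sup_nT_n$ is bounded by a constant, then $p(u)$ is rational for every $u\in\F$.
\end{prop}
\begin{proof}
Given $C$, the whole stream $X$ takes finitely many values $x^{(1)},\dots,x^{(N)}$, with positive conditional probabilities $w_1,\dots,w_N$. Fix $u\in\F$. Let $v_t\in\{0,1\}^N$ record which of these streams contain $u$ starting at position $t$. For almost every $C$, secrecy gives $w\cdot v_t=p(u)$ for all $t$, and the ergodic theorem shows that the averages of the $v_t$ converge to $p(u)\mathbf1$.

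Let $V$ be the affine hull of the $v_t$. It contains $p(u)\mathbf1$, and it is defined by equations $\alpha\cdot v=\beta$ with rational coefficients. If $p(u)$ is irrational, then $p(u)\sum_j\alpha_j=\beta$ forces $\beta=0$ in each equation, so $0\in V$. But $w\cdot v=p(u)>0$ throughout $V$.
\end{proof}

Second, the protected positions must be close together. The proof is the usual second-moment bound for pairwise independent variables.

\begin{prop}
If each pair $(X_s,X_t)$ with $s,t\le n$ is independent of $C$, then $\E T_n\ge\log n-c$.
\end{prop}
\begin{proof}
Fix a word $x$ of length $n$, and put $S=\sum_{t\le n}(\mathbf1[X_t=x_t]-\sigma(x_t))$. By the hypothesis and \eqref{eq:mix}, $\E[S^2\mid C]=\E S^2\le cn$. On the event $X_1^n=x$ we have $S\ge\gamma n$. Therefore $\Pr[X_1^n=x\mid C]\le c/n$, and we finish as in Theorem \ref{Thm:Lower}.
\end{proof}

Third, a prompt cipher cannot in general avoid a redundancy of order $\sqrt{L}$ on a block of length $L$.

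\begin{prop}
Suppose a prompt cipher hides $\W_2$, and let $I=\imath(X_1^{L_1})$. Then
\[
\E|C_1|\ge\E I+\tfrac12\E|I-\E I|-2 .
\]
For a nonuniform memoryless source, the right side is at least $L_1h+\sqrt{L_1}/c-2$.
\end{prop}
\begin{proof}
For a fixed key, a packet that decodes to $x$ has probability at most $p(x)$. Kraft's inequality gives $\E\,2^{I-|C_1|}\le1$, so $D=\max\{I-|C_1|,0\}$ has mean at most $1$. Since $I$ is a sum of functions of windows of length at most two, $\E[I\mid C_1]=\E I$. Thus $|C_1|\ge I-D$, and conditioning on $C_1$ gives $|C_1|\ge\E I-\E[D\mid C_1]$. It follows that $\E|C_1|\ge\E\max\{I,\E I\}-2$, which is the first claim. The second follows from the central limit theorem.
\end{proof}

\section{Interleaving Two Streams}\label{Sec:Interleaving}

When $P$ is rational, there is a fast cipher with a longer key. Its layout comes from ENCORE \cite{CF}: a uniform main stream is interleaved at a fixed ratio with a sparse stream of corrections. Here both streams are exactly uniform, which makes it safe to encrypt both with a repeating key. The cipher is not prompt, since a correction may have to wait for its turn.

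\begin{theorem}\label{Thm:Fast}
Suppose $P$ has rational entries, and let $k\ge1$ and $0<\varepsilon\le1/2$. There are integers $L\le k+c\varepsilon^{-2}\log(1/\varepsilon)$ and $s\le c/\varepsilon$, and a cipher with schedule $t_i=isL$, with the following properties.
\begin{enumerate}
\item It hides $\W_k$ and uses at most $cL$ key bits in total.
\item Its concatenated packets are independent fair bits. Apart from an initial header of at most $cL$ bits, all packets have the same length, which is at most $(h+\varepsilon)sL$.
\item The probability that $X_1^{t_i}$ cannot be decoded from the key and $C_1,\dots,C_{i+j}$ is at most $ce^{-j/c}$.
\item For a fixed chain, encoding and decoding take expected time polynomial in $L$ per letter.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Driving the chain by permutations.} Choose an integer $D$ such that each $D\sigma(a)$ is an integer. Take $D$ points, and give $D\sigma(a)$ of them the label $a$. From a point labelled $a$, move to each point labelled $a'$ with probability $P(a,a')/(D\sigma(a'))$. This matrix is rational and doubly stochastic, so by Birkhoff's theorem it is the mean of a random permutation with rational probabilities. For $L\ge k$, let $\nu$ be the law of the product of $L$ independent such permutations. If $r$ has label $a$ and $\pi$ has law $\nu$, then the label of $\pi(r)$ has law $P^L(a,\cdot)$.

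For a point $r$ labelled $a$, consider the pairs $(\pi,v)$ in which $\nu(\pi)>0$, $|v|=L$, $p(v|a)>0$, and the last letter $a'$ of $v$ is the label of $\pi(r)$. Give such a pair the probability
\[
\nu(\pi)\,p(v|a)/P^L(a,a').
\]
The marginals are $\nu$ and $p(\cdot|a)$. Over all $r$, these probabilities have a common denominator $N$ with $\ell':=\lceil\log N\rceil\le c_1L$, where $c_1$ depends only on the chain.

Put $\ell=\lceil L(h+\varepsilon/2)\rceil$. For each $r$, partition the integers in $[0,2^\ell N)$ into intervals $I_r(\pi,v)$ with these proportions. Order them first by $\pi$, in the same way for every $r$, and then lexicographically by $v$. An integer $Z$ in this range now specifies an \emph{instruction}: a permutation $\pi$, which does not depend on $r$, and a block $v$ for each $r$.

Let $r_0$ be a uniform point and let $Z_1,Z_2,\dots$ be independent uniform integers in the range. Define $\pi_i$, $v_i$ and $r_i$ by $Z_i\in I_{r_{i-1}}(\pi_i,v_i)$ and $r_i=\pi_i(r_{i-1})$. Given $r_0,Z_1,\dots,Z_i$, the later blocks follow the chain from the label of $r_i$. Hence $v_1v_2\cdots$ has the law of $X$. The encoder realizes this joint law by drawing $r_0$ from its conditional law given $X_1$, and then drawing each $Z_i$ uniformly from $\bigcup_\pi I_{r_{i-1}}(\pi,v_i)$.

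\emph{Corrections are rare.} Write $Z_i=U_iN+V_i$ with $0\le U_i<2^\ell$ and $0\le V_i<N$. Call a value $U$ \emph{bad} if it does not determine the instruction. This means that, for some $r$, the run $[UN,(U+1)N)$ is not contained in one interval. Call $I_r(\pi,v)$ typical if $p(v|a)\ge2^{-L(h+\varepsilon/4)}$. For each $r$ there are at most $D!\,2^{L(h+\varepsilon/4)}$ typical intervals. A run that is not contained in one interval either contains an end of a typical interval or is covered by atypical ones. By \eqref{eq:azuma}, the fraction of bad values is at most
\[
D\big(2\,D!\,2^{-\varepsilon L/4}+ce^{-\varepsilon^2L/c}\big).
\]
Take $s=\lceil4c_1/\varepsilon\rceil$. We can choose $L\ge\max\{k,4/\varepsilon\}$, within the stated bound, so that this fraction is at most $1/(4s)$.

\emph{The cipher.} The encoder privately draws independent uniform residues $A_0,A_1$ modulo $2^\ell$ and $B_0,B_1$ modulo $N$. The header is a fixed-length description of these residues and $r_0$, added bitwise to the key. This is the only use of the key, so the header is uniform and independent of the plaintext and of all the encoder's private choices.

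For block $i$, the encoder sends $U_i+A_{i\bmod2}$ modulo $2^\ell$, in $\ell$ bits. If $U_i$ is bad, it also pushes $V_i+B_{i\bmod2}$ modulo $N$ onto a stack. A packet consists of $s$ such blocks followed by a slot of $\ell'$ bits. Independently of everything else, the slot is \emph{open} with probability $N2^{-\ell'}\ge1/2$. An open slot carries an entry popped from the stack, or a fresh uniform residue modulo $N$ if the stack is empty. A closed slot carries a uniform integer in $[N,2^{\ell'})$. The packet length is $s\ell+\ell'\le(h+\varepsilon)sL$.

\emph{Decoding.} The decoder learns all the $U_i$ and can see which slots are open, so it can follow the stack. Suppose an entry survives the first $j$ slots after it is pushed. Then the number $O$ of open slots among them is at most the number $S$ of later bad blocks in the same packets. By independence,
\[
\Pr[O\le S]\le\E\,2^{S-O}\le\big(\tfrac34e^{1/4}\big)^j,\qquad\text{and}\qquad \tfrac34e^{1/4}<1 .
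\]
Each packet contributes at most $1/4$ entries on average. Summing over the packets up to the $i$-th proves item 3, and shows that almost surely every entry is eventually sent.

The endpoints of the intervals are cumulative probabilities of Markov bridges. They can be computed one letter at a time from the powers of $P$, as in arithmetic coding, using integers of $O(L)$ bits. To test whether $U$ is bad, decode the two ends of its run for each $r$. This proves item 4.

\emph{Uniformity and secrecy.} We may ignore the header. Condition on $A_0,A_1,B_0,B_1$ and $r_0$. The main stream is uniform. Given also the $U_i$ and the set of open slots, the open slots carry independent uniform residues, because no $V_i$ is sent twice. So the ciphertext $C$ consists of fair bits and is independent of $(A_0,A_1,B_0,B_1,r_0)$.

Now condition on $C$ instead, and consider blocks $i$ and $i+1$. Since $(A_0,A_1)$ is still uniform, so is $(U_i,U_{i+1})$. Fixing $(A_0,A_1)$ determines which slot serves which bad block. Since $(B_0,B_1)$ is still uniform, those of $V_i,V_{i+1}$ that belong to bad blocks are uniform and independent. The two instructions therefore have their unconditional joint law. Fixing $(B_0,B_1)$ as well determines every instruction. The point $r_0$ is still uniform, and so is its image $r_{i-1}$ under the permutation $\pi_{i-1}\cdots\pi_1$. Thus $(v_i,v_{i+1})$ has its unconditional law given $C$. Every window of length $k\le L$ lies within two adjacent blocks, so the cipher hides $\W_k$.
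\end{proof}

Since $P(a,a')=p(aa')/p(a)$, Proposition \ref{Prop:Rational} and Theorem \ref{Thm:Fast} give a dichotomy.

\begin{cor}
For $k\ge2$, some cipher with a key of bounded length hides $\W_k$ if and only if every transition probability is rational.
\end{cor}

\section{Future Directions}\label{Sec:Questions}

Theorem \ref{Thm:Main} gives the optimal key length but follows exponentially many decoys. Theorem \ref{Thm:Fast} is fast, but its key is optimal only up to a factor depending on the chain and on $\varepsilon$.

\begin{question}
For rational $P$, can the key length \eqref{eq:answer} be attained at rate $h+\varepsilon$, in time polynomial in $k$ and $1/\varepsilon$ per letter?
\end{question}

The term $\log t_i$ in Theorem \ref{Thm:Main} comes from the growing number of distinct populations. It is the reason that our block lengths must grow.

\begin{question}
For every chain, every $k$ and every $\varepsilon>0$, is there a prompt cipher with constant block length and rate $h+\varepsilon$ which hides $\W_k$ with a key of finite expected length?
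\end{question}

Both ciphers carry information forward from the start of the stream, whereas ENCORE was designed for local decoding.

\begin{question}
For a general chain, can such a cipher allow each letter to be decoded from the key and a bounded expected number of nearby packets?
\end{question}

The lower bound of Theorem \ref{Thm:Lower} makes no use of the Markov property. The construction needs it in \eqref{eq:update}, where decoys that end in the same nonempty word must predict the same next letter.

\begin{question}
For which stationary sources does \eqref{eq:answer} hold? Does it hold for all mixing hidden Markov sources?
\end{question}

\end{document}
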